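# THE LIMITS OF LEARNING OPTIMAL AUCTIONS FROM THE TOP BIDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The record of an online second-price auction often contains only the two highest bids and the winner's identity. We determine exactly how much of the revenue of the Myerson (1981) optimal auction a seller can secure from such records, when values are independent and asymmetric and participation is random and unrecorded. For regular distributions the answer is the fraction $1/(1+W(1/e))\approx 0.782$, where $W$ is the Lambert function. Without regularity it is $1/(1+W(1))\approx 0.638$. Polynomially many past auctions suffice to reach these fractions up to a small additive error. No finite number suffices to guarantee more, even if every distribution has a density and a support that starts at zero. We also find the exact limiting minimax regret, and we solve both problems for any number of recorded identities. An explicit truthful auction attains the bounds, and it is nearly optimal in large samples whenever all supports start at zero.

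## 1. Introduction

An online platform that wants to improve its auctions usually starts from its own records. These tend to show who won, what she bid and what she paid, and often omit who else took part. Coey, Larsen, Sweeney, and Waisman (2018) showed how much can be done with such data. They estimate the best single reserve price from the two highest bids and bound the number of auctions needed to approach its revenue. They then observe that, for independent regular bidders whose supports start at zero, the winner's identity also identifies each marginal revenue curve, and with it the optimal auction. For this second problem they give simulations but no data requirement. How many records are needed to approach the revenue of the optimal auction?

We show that the answer has a sharp threshold. A seller who aims at no more than about 78.2% of optimal revenue needs polynomially many records. For any higher target, no sample size works uniformly across markets. If the records name the top $k$ bidders, the threshold is

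$$\frac{1}{1+W(1/(ek))}\ \text{ for regular distributions},\qquad \frac{1}{1+W(1/k)}\ \text{ in general},$$

where $W(z)$ is the positive solution of $We^{W}=z$. Both statements follow from an exact formula for the limiting worst-case shortfall from any target fraction of optimal revenue.

The obstacle is that records select bidders by value, while the optimal auction selects them by marginal revenue. It may therefore sell often to a bidder who almost never wins a second-price auction. What limits the damage is that a bidder can stay out of the records only if she has strong rivals, and those rivals bring in revenue. Our auction uses that revenue to insure a randomized offer at prices that the data do not cover. It needs no knowledge of the participation process or of any bidder's probability mass in the uncovered range.

Our work belongs to the literature on learning auctions from samples, as in Cole and Roughgarden (2014). With complete bid profiles from $n$ bidders, Guo et al. (2019) show that $\tilde O(n/\varepsilon^2)$ samples give additive loss $\varepsilon$, and Jin et al. (2023) give tight bounds for a single reserve price. With records of outcomes, Blum et al. (2015) and Cherapanamjeri et al. (2022) estimate the parts of the distributions that are observed often enough. The latter also recover entire distributions under density bounds, at a cost exponential in the number of bidders. Roughgarden and Schrijvers (2016) show that second-highest bids alone can be inadequate for symmetric irregular bidders. These papers do not determine how much revenue can be secured when part of a distribution stays unobserved.

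The paper is also related to work on decisions from censored data, such as Bu et al. (2023). The closest papers are Marla et al. (2026) and Tang and Wang (2026). The first finds the minimax-regret reserve for symmetric bidders whose bids are censored by a known past reserve. The second maximizes worst-case revenue given the distribution of one anonymous order statistic. In our problem rivals do the censoring, at an unknown and bidder-specific level, and the benchmark is the optimal asymmetric auction for the true market. To our knowledge, the exact guarantee was not known for any $k$.

Several ingredients are borrowed. We treat a winning bid as a truncated draw, as do Woodroofe (1985) and Song (2004), and we shade empirical distributions as in Guo et al. (2019). Marla et al. (2026) also use a shape restriction to bound an unobserved lower tail. Charging low bidders' values to revenue from high bidders goes back to Ronen (2001). Log-uniform random prices come from Bergemann and Schlag (2008), and the criterion that nests ratio and regret is used by Anunrojwong et al. (2023).

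## 2. Optimal Auctions from Incomplete Bid Data

A seller has one good, which is worth zero to her, and there are $n$ potential bidders. Each auction draws a *roster* $R\subseteq\{1,\dots,n\}$ of participants from an arbitrary distribution. Bidder $i$ has value $V_i$, drawn from an atomless distribution $F_i$ on $[0,1]$. Values are independent of each other and of $R$, and auctions are independent and identically distributed. A *market* consists of the roster distribution and the $F_i$.

In the *general case* we assume nothing more. In the *regular case* each $F_i$ has an interval as its support, a density $f_i$ that is positive in its interior, and a nondecreasing marginal revenue $\varphi_i(v)=v-(1-F_i(v))/f_i(v)$.

The data are $J$ second-price auctions with truthful bids and no reserve. Each record shows the identities and bids of the $k$ highest participants, whom we call *named*, and the amount of the $(k+1)$th bid. Missing order statistics are set to zero throughout. The data of Coey et al. (2018) correspond to $k=1$.

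A *procedure* maps the data, possibly at random, to a mechanism for a new auction in which the seller sees who is bidding. The mechanism must be *truthful*: dominant-strategy incentive compatible and ex post individually rational, in expectation over its own randomization. Let $\mathrm{Rev}$ be its revenue, averaged over the data and the new auction. Let $\mathrm{OPT}$ be the revenue of Myerson's auction for the true distributions, averaged over rosters. For a target $c\in(0,1]$, the *shortfall* is $c\,\mathrm{OPT}-\mathrm{Rev}$. At $c=1$ it is the regret.

Let $Y_i$ be the $k$th highest value in $R\setminus\{i\}$. When $i$ is named, $Y_i$ is the recorded $(k+1)$th bid. Since $V_i$ is independent of $(R,Y_i)$, we have the following.

**Observation 1.** *The record shows whether the event $\{i\in R,\ Y_i\le p<V_i\}$ occurred. Given this event, $V_i$ is distributed as $F_i$ conditioned on exceeding $p$.*

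On this event we say that $i$ is *at risk* at $p$. To define our auction, put $\lambda=1/c-1$ and, for $x\in[0,1]$,

$$\theta(x)=\begin{cases}e^{-\lambda-1}&\text{in the regular case,}\\ e^{-\lambda-x}&\text{in the general case.}\end{cases}\tag{1}$$

Fix a tolerance $\delta\in(0,1/2]$. Split the data into three subsamples of size $m=\lfloor J/3\rfloor$, and set $\eta=(8\log m/m)^{1/4}$ and $L=\lceil 1/\delta\rceil$.

*Step 1: thresholds.* Let $a_i$ be the least $p\ge 0$ at which $i$ is at risk in at least a fraction $\eta^2$ of the first subsample, with $a_i=\infty$ if there is none. Set $b_i=a_i$ if $i$ is named with a bid above $a_i$ in at least a fraction $\eta$ of that subsample. Otherwise set $b_i=\infty$. For finite $b_i$, write $G_i(p)=\Pr(V_i\ge p\mid V_i\ge b_i)$. We identify such survival functions with their distributions.

*Step 2: scores.* For finite $b_i$, take the bids of $i$ in the second subsample from auctions in which she is at risk at $b_i$. Let $\hat G_i(p)$ be the fraction of them that are at least $p$. Set $Q_i(p)=1$ for $p\le b_i$ and $Q_i(p)=(\hat G_i(p)-\eta)^+$ for $p>b_i$. This distribution has atoms $b_i=p_0<\dots<p_d$; put $p_{d+1}=\infty$.

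Form the least concave majorant of the origin and the points $(Q_i(p_j),\,p_jQ_i(p_j))$. For $v\in[p_j,p_{j+1})$, the *score* $u_i(v)$ is the positive part of its slope between $Q_i(p_{j+1})$ and $Q_i(p_j)$. Scores are nondecreasing, lie in $[0,1]$, and satisfy $u_i(b_i)\le b_i$. The *cap* $s_i$ is $u_i(b_i)$ in the regular case and $b_i$ in the general case. If $b_i=\infty$, then $s_i=\infty$.

*Step 3: simulated auctions.* Split the third subsample into $n$ blocks of size $\lfloor m/n\rfloor$. For finite $b_i$, let $X_{i1},\dots,X_{iL}$ be the first $L$ bids of $i$ in block $i$ from auctions in which she is at risk at $b_i$. If Step 2 or Step 3 lacks the observations it needs, the seller does not sell.

*The estimated auction.* Given bids $v_i$, call a participant *visible* if $v_i\ge b_i$ and *hidden* otherwise. All ties are broken by index.

1. The *candidate* $i^*$ is the participant with the largest capped bid $\min\{v_i,s_i\}$. Let $w$ be her capped bid.
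2. Let $K$ be the set of visible participants other than $i^*$. Let $y$ be their highest score, or zero if $K$ is empty. Define the *scale*
$$B=\min_{l\le L}\ \big(k\text{th highest of }(X_{jl})_{j\in K}\big).$$
3. If $y\ge B$, or if $B<b_{i^*}<\infty$, set $P=\infty$. Otherwise draw $\zeta$ uniformly from $[0,1]$ and put
$$\rho=\theta\Big(\frac{B-y}{1-y}\Big)e^{\zeta/c},\qquad P=\begin{cases}y+\rho(B-y)&\text{if }\rho\le1,\\ \infty&\text{if }\rho>1.\end{cases}\tag{2}$$
4. If $w\ge\max\{P,\delta\}$, the offer *succeeds* and the candidate wins. Otherwise the visible participant with the highest positive score wins, if there is one. The winner pays the infimum of her winning bids.

**Remarks.** Scores estimate ironed marginal revenues, so when the offer fails the rule is an estimated Myerson auction among visible bidders. The number $y$ is the opportunity cost of selling to the candidate. The scale $B$ is usually above every hidden value, yet low enough that $k$ visible rivals usually exceed it. The price is a random point between $y$ and $B$.

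Truthfulness forces an offer that a low type would accept to be open to high types as well. Regularity makes this inexpensive, because the cap then bounds all hidden marginal revenues. Without regularity the seller must sometimes withhold the offer. This accounts for the two cases in (1).

## 3. Properties of the Estimated Auction and Revenue

We first give matching bounds on the shortfall and then consider a fixed market as the sample grows. Proofs are collected in the Appendix.

### 3.1. Exact Bounds on Revenue Performance.

With $\theta$ as in (1), define

$$D_k(c)=\max_{0\le x\le1}\Big\{c\,x\,\theta(x)(1-x)^k-(1-c)\big[1-(1-x)^k\big]\Big\}\ \ge 0.\tag{3}$$

Each theorem holds in both the regular and the general case, with the corresponding $\theta$.

**Theorem 1.** *There is an absolute constant $C$ such that, if $J\ge Cn^4\delta^{-8}\log(2n/\delta)$, the estimated auction is truthful and in every market*
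$$\mathrm{Rev}\ \ge\ c\,\mathrm{OPT}-D_k(c)-C\delta .$$

The term $D_k(c)$ cannot be reduced by another procedure or by more data.

**Theorem 2.** *Let $N$ be a positive integer and $n\ge k+N^2$. For every $J$ and every procedure,*
$$\sup_{\text{markets}}\ \big(c\,\mathrm{OPT}-\mathrm{Rev}\big)\ \ge\ D_k(c)-2/N .$$
*This remains true if every auction has exactly $k+1$ participants and every $F_i$ has a positive density on a support of the form $[0,\omega_i]$.*

Since $\theta(x)\le\theta(0)$ and $kx(1-x)^k\le 1-(1-x)^k$, we have $D_k(c)=0$ whenever $c\,\theta(0)\le k(1-c)$. Otherwise the maximand in (3) has a positive derivative at zero, so $D_k(c)>0$. The condition is equivalent to $\lambda e^\lambda\ge 1/(ek)$ in the regular case and to $\lambda e^\lambda\ge1/k$ in the general case. This proves the following.

**Corollary 1.** *Let $\alpha_k=1/(1+W(1/(ek)))$ in the regular case and $\alpha_k=1/(1+W(1/k))$ in the general case. If $c\le\alpha_k$, a number of records polynomial in $n$ and $1/\varepsilon$ guarantees revenue $c\,\mathrm{OPT}-\varepsilon$. If $c>\alpha_k$, there are $n$ and $\varepsilon>0$ for which no number of records does so.*

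### 3.2. Asymptotic Properties in a Fixed Market.

Theorem 2 is compatible with the identification result of Coey et al. (2018), because its unfavorable market depends on $J$. In fact our auction stops making successful offers once the data cover low values.

**Theorem 3.** *Let $J$ be as in Theorem 1. Suppose that $\Pr(i\in R,\ Y_i<\delta)\ge\kappa>0$ for every bidder who participates with positive probability. Then, for every $c$ and an absolute constant $C'$, the estimated auction satisfies*
$$\mathrm{Rev}\ \ge\ \mathrm{OPT}-\delta-C'\,\frac n\kappa\Big(\frac{\log J}{J}\Big)^{1/4}.$$

Such a $\kappa$ exists whenever all supports start at zero. The seller does not need to know it.

## 4. The Value of Recording Bidder Identities

Table 1 evaluates the bounds. The limiting minimax regret is $D_k(1)$, where first $J$ and then $n$ tend to infinity. In the regular case it equals $k^k/(e(k+1)^{k+1})$, which is $1/(4e)$ when only the winner is named.

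**Table 1.** What unlimited records can guarantee

| Named bidders | Revenue share, regular | Revenue share, general | Regret, regular | Regret, general |
|---|---|---|---|---|
| 1 | 0.782 | 0.638 | 0.092 | 0.161 |
| 2 | 0.864 | 0.740 | 0.055 | 0.110 |
| 3 | 0.901 | 0.795 | 0.039 | 0.084 |

*Notes: Shares are $\alpha_k$. Regret is $D_k(1)$, as a fraction of the largest possible value.*

The markets in Theorem 2 have only $k+1$ participants per auction, so their records already show every bid amount and the number of bidders. Storing these items therefore does not improve the worst-case guarantee. Storing the runner-up's identity raises it from 78.2% to 86.4% for regular bidders.

Offers to unfamiliar bidders are essential to these guarantees, and a barrier remains even without random participation.

**Observation 2.** *Consider the regular case and any $J$. A procedure that sells only to bidders named in the data cannot guarantee a share above $k/(k+1)$. If the roster is a fixed, known set of $k+2$ bidders, every procedure still has worst-case shortfall at least $D_{k+1}(c)$.*

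## 5. Conclusion

The two highest bids suffice to learn a reserve price uniformly over markets. For the optimal asymmetric auction, these bids and the winner's identity guarantee a fixed share of revenue, which we have computed exactly. An explicit auction reaches that share by combining estimated marginal revenues with one randomized offer.

The constants are sharp, but we do not claim that the polynomial in Theorem 1 is. For a fixed roster of regular bidders, our results place the threshold between $\alpha_k$ and $\alpha_{k+1}$ without determining it.

## Appendix A. Proofs

We use the following standard facts from Myerson's theory. An allocation rule that is monotone in each bidder's own bid is truthful when combined with threshold payments. The optimal revenue from a roster $R$ is $\mathbb E\max_{i\in R}\bar\varphi_i(V_i)^+$. Here $\bar\varphi_i$ is the ironed marginal revenue, which satisfies

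$$\mathbb E(\bar\varphi_i(V_i)-z)^+=\max_p\,(p-z)\Pr(V_i\ge p)\qquad(z\ge0).\tag{4}$$

For regular $F_i$ we have $\bar\varphi_i=\varphi_i$, and for $p$ in the support and any $z$,

$$\mathbb E[\varphi_i(V_i)-z;\ V_i\ge p]=(p-z)\Pr(V_i\ge p).\tag{5}$$

We also use two concentration bounds. By the DKW inequality (Massart 1990), an empirical distribution function from $M$ draws has uniform error above $t$ with probability at most $2e^{-2Mt^2}$. By the Chernoff bound, a binomial variable with mean $\mu$ is below $\mu/2$ with probability at most $e^{-\mu/8}$.

### A.1. Proof of Theorem 1.

For large enough $C$, the hypothesis on $J$ gives $n\eta\le\delta^2$. All constants in $O(\cdot)$ in this subsection are absolute.

**Lemma 1.** *With probability $1-O(n\eta)$, Steps 2 and 3 have enough observations and the following hold for every $i$, where probabilities refer to a fresh auction.*

*(a) $\Pr(i\text{ is named},\ V_i<b_i)\le5\eta$.*

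*(b) If $b_i<\infty$, then $\Pr(i\in R,\ Y_i<b_i)\le2\eta$, and $i$ is at risk at $b_i$ with probability at least $\eta^2/2$.*

*(c) If $b_i<\infty$, then $G_i-2\eta\le Q_i\le G_i$.*

*Proof.* Let $H_i(p)=\Pr(i\in R,\ Y_i\le p)$ and $S_i(p)=\Pr(V_i>p)$. The probability of being at risk at $p$ is
$$H_i(p)S_i(p)=\Pr(i\text{ named},\,V_i>p)-\Pr(i\text{ named},\,Y_i>p).$$
By DKW, with probability at least $1-4n/m$ the first subsample estimates both terms on the right within $\eta^2/4$, for all $i$ and $p$. Assume that it does. Then $H_i(p)S_i(p)\le\frac32\eta^2$ for all $p<a_i$.

If $V_i<a_i$, it follows that $H_i(V_i)\le2\eta$ or $S_i(V_i)<\eta$. The latter event has probability $\eta$. Hence
$$\Pr(i\text{ named},\,V_i<a_i)=\mathbb E[H_i(V_i);\ V_i<a_i]\le3\eta.$$
If $a_i<b_i=\infty$, Step 1 also gives $\Pr(i\text{ named},\,V_i>a_i)\le2\eta$. This proves (a).

If $b_i<\infty$, then $S_i(b_i)\ge\frac34\eta$, so $H_i(p)\le2\eta$ for every $p<b_i$. Also $H_i(b_i)S_i(b_i)\ge\eta^2/2$. This proves (b).

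By (b) and the Chernoff bound, Step 2 obtains at least $m\eta^2/4$ draws for $i$, except with probability $1/m$. They are independent draws from $G_i$ by Observation 1, so DKW gives (c) except with probability $2/m$. The expected number of usable draws in block $i$ is at least $m\eta^2/(4n)\ge2\delta^{-4}\log m$. The block therefore yields fewer than $L$ with probability at most $1/m$. A union bound and $1/m\le\eta$ complete the proof. □

From now on, fix the first two subsamples so that (a)–(c) hold. Extend any short block of the third subsample with fictitious auctions, so that the $X_{jl}$ are independent draws from $G_j$. Revenue lies in $[0,1]$, so these conventions cost $O(n\eta)$.

**Lemma 2.** *Let $b_i<\infty$, and drop the index $i$.*

*(a) For every $p\in[0,1]$, $\ \mathbb E_G[u(V);\,V\ge p]\ge pG(p)-2\eta$.*

*(b) If $p$ is the left endpoint of a level set on which $u>0$, then $\mathbb E_G[u(V);\,V\ge p]\le pG(p)+2\eta$.*

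*(c) In the regular case, $\varphi(V)\le s$ almost surely on $\{V<b\}$.*

*Proof.* Summing slopes shows that $\mathbb E_Q[u(V);V\ge p]$ is at least the height of the majorant at $Q(p)$, which is at least $pQ(p)$. For $p$ as in (b), all these slopes are positive and $Q(p)$ is a kink or the right endpoint of the majorant, so both inequalities are equalities. By Lemma 1(c), $0\le\mathbb E_Gh-\mathbb E_Qh\le2\eta$ for every nondecreasing $h$ with values in $[0,1]$. Taking $h(v)=u(v)\mathbb 1\{v\ge p\}$ and using $G-2\eta\le Q\le G$ gives (a) and (b).

For (c), assume $\Pr(V<b)>0$. Let $z\le b$ be the slope of the last segment of the majorant, so that $s=z^+$. If this segment starts at the origin, then $z=b$, and $\varphi(V)\le V$ gives the claim. Otherwise it joins $(1,b)$ to a point $(Q(p),pQ(p))$ with $p>b$ and $Q(p)>0$. Then
$$b-z=(p-z)Q(p)\le(p-z)G(p).$$
Both $b$ and $p$ lie in the support of $F$, so (5) gives $\mathbb E[\varphi(V)-z;\ b\le V<p]\le0$. This event has positive probability and $\varphi$ is nondecreasing. Hence $\varphi\le z$ below $b$. □

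In the new auction, let $\Phi$ be the highest score of a visible participant and $U$ the highest capped bid of a hidden one. Empty maxima are zero, and we ignore empty rosters, which contribute nothing. Note that $y\le\Phi$ and $U\le w$.

**Lemma 3.** $\mathrm{OPT}\le\mathbb E\max\{\Phi,U\}+2n\eta$.

*Proof.* Let $\psi_i$ equal $u_i(V_i)$ if $V_i\ge b_i$ and $\min\{V_i,s_i\}$ otherwise. We claim that, for $z\ge0$,
$$\mathbb E(\bar\varphi_i(V_i)-z)^+\le\mathbb E(\psi_i-z)^++2\eta.\tag{6}$$
For every $p\in[0,1]$, Lemma 2(a) gives
$$(p-z)\Pr(V_i\ge p,\ V_i\ge b_i)\le\mathbb E[(\psi_i-z)^+;\ V_i\ge b_i]+2\eta,\tag{7}$$
which is trivial if $b_i=\infty$.

In the general case $\psi_i=V_i$ below $b_i$, so $(p-z)\Pr(p\le V_i<b_i)\le\mathbb E[(\psi_i-z)^+;V_i<b_i]$. Adding this to (7) and using (4) gives (6).

In the regular case $\varphi_i(V_i)\le\psi_i$ below $b_i$, by Lemma 2(c). By (5), $\mathbb E[(\varphi_i(V_i)-z)^+;V_i\ge b_i]$ is either zero or equal to the left side of (7) for some $p\ge b_i$. Again (6) follows.

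Now fix $R$ and replace $\bar\varphi_i(V_i)^+$ by $\psi_i$ in Myerson's formula, one bidder at a time. At each step apply (6), with $z$ equal to the maximum of the other terms. This maximum is independent of $V_i$. □

Let $\Pi$ equal $P$ if the offer succeeds and $\Phi$ if it fails.

**Lemma 4.** *The auction is truthful, and its expected revenue is at least $\mathbb E\Pi-2n\eta$.*

*Proof.* Fix $\zeta$ and the simulated draws. For a given candidate and a given $K$, the price $P$ is nondecreasing in $y$. Indeed, $(B-y)/(1-y)$ is nonincreasing in $y$, so $\rho$ is nondecreasing, and a finite price equals $B-(1-\rho)(B-y)$.

If a successful candidate raises her bid, she remains the candidate, and $K$, $y$, $B$ and $P$ do not change. She therefore still wins. If a bidder who wins after a failed offer raises her bid, no capped bid changes, because she is visible. The price weakly rises, so the offer still fails, and her score is still the highest. The allocation is thus monotone.

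A successful candidate pays at least $P$. At any bid below $P\le w\le b_{i^*}$ she is hidden, and she either fails the same offer or is not the candidate.

Next take a visible bidder $j$ who is not a successful candidate, and fix the other bids. She loses at every bid below $b_j$, since lowering her capped bid cannot make her a successful candidate. Above $b_j$, whether she wins depends monotonically on $u_j(V_j)$ alone. Her threshold, if she can win, is therefore the left endpoint of a positive level set of $u_j$. By Lemma 2(b), her expected payment under $G_j$ is at least $\mathbb E_{G_j}[u_j(V_j);\ j\text{ wins}]-2\eta$. Summing over bidders proves the claim. □

Let $\mathcal H$ consist of the roster, the set of visible participants and all hidden values. It determines $i^*$, $w$, $U$ and $K$. Given $\mathcal H$, the visible values are independent with distributions $G_j$. Define a function $t$ of $\mathcal H$ as follows. In the regular case with a visible candidate, $t=0$. Otherwise $t=b_{i^*}$ if this is finite, and $t=V_{i^*}$ if it is not. Let $T$ be the $k$th highest of $(V_j)_{j\in K}$.

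**Lemma 5.** $\Pr(T<B)\le\delta$ *and* $\Pr(B<t)\le14\delta$.

*Proof.* Given $\mathcal H$, the scale $B$ is the minimum of $L$ independent copies of $T$, and it is independent of $T$. Hence $\Pr(T<B)\le1/(L+1)$ and $\Pr(B<t)\le L\Pr(T<t)$.

By Lemma 1, outside an event of probability $7n\eta$ all named bidders are visible and every participant with $b_i<\infty$ has $Y_i\ge b_i$. We show that then $T\ge t$ almost surely.

If the candidate is hidden, she is not named, and her $k$ highest rivals are named and so visible. Thus $T=Y_{i^*}$, which is at least $V_{i^*}$ and, when $b_{i^*}$ is finite, at least $b_{i^*}$.

If she is visible and $t>0$, we are in the general case. All hidden values are then at most $w=b_{i^*}$. Since $Y_{i^*}\ge b_{i^*}>0$, almost surely $k$ rivals have values strictly above $b_{i^*}$. They must be visible, so $T\ge t$.

It follows that $\Pr(B<t)\le7n\eta L\le14\delta$. □

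Define
$$\ell_B(y)=\begin{cases}c\,\theta\big(\frac{B-y}{1-y}\big)(B-y)-(1-c)y&\text{if }y<B,\\ -(1-c)y&\text{if }y\ge B.\end{cases}$$
For $y<B$, write $x=(B-y)/(1-y)$. The derivative of the first term is $-c\theta(x)$ in the regular case and $-c\theta(x)[1-x(1-x)]$ in the general case. Hence $\ell_B$ is nonincreasing and 1-Lipschitz. Its values lie in $[c-1,c]$.

**Lemma 6.** $\mathbb E\Pi\ge c\,\mathbb E\max\{\Phi,U\}-\mathbb E\ell_B(y)-15\delta-4\eta$.

*Proof.* Condition on $\mathcal H$, the simulated draws and the values in $K$. Only $\zeta$ and, if she is visible, the candidate's value remain random. We show that whenever $B\ge t$,
$$\mathbb E\Pi\ge c\,\mathbb E\max\{\Phi,U\}-\ell_B(y)-\delta-4\eta.\tag{8}$$
This suffices by Lemma 5, since $\Pi\ge0$ and the right side is at most one.

Suppose first that $w<\delta$, or that $w\le y$, or that we are in the regular case with a visible candidate and $B<b_{i^*}$. In each situation the offer fails and $\Phi\ge\max\{\Phi,U\}-\delta$. In the last one this holds because $U\le w=s_{i^*}\le\Phi$. Then $\Pi=\Phi\ge c\Phi+(1-c)y$ gives (8).

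In all remaining situations $w\ge\delta$, $y<w\le B$, and the price is given by (2). Write $x=(B-y)/(1-y)$ and $\theta=\theta(x)$. Since $\theta e^{1/c}\ge1$, the variable $\rho$ has density $c/\rho$ on $[\theta,1]$. For $p\in(y,B]$, therefore,
$$y+\mathbb E[P-y;\ P\le p]\ \ge\ y+c(p-y)-c\theta(B-y)\ =\ cp-\ell_B(y).\tag{9}$$
There are three cases.

*The candidate is hidden.* Then $\Phi=y$ and $U=w$, and (9) with $p=w$ gives (8).

*The candidate is visible, in the regular case.* Write $b=b_{i^*}$, so that $w\le b\le B$. Her score is at least $w$, so it equals $\Phi=\max\{\Phi,U\}$. Because $u_{i^*}(b)=w>0$, Lemma 2(a) and (b) give $|\mathbb E\Phi-b|\le2\eta$. Success of the offer does not depend on her value. Given $\zeta$, the mean of $\Pi$ is thus at least
$$\min\{P,b\}-2\eta\ \ge\ y+(P-y)\mathbb 1\{P\le b\}-2\eta.$$
Now (9) with $p=b$ gives (8).

*The candidate is visible, in the general case.* Let $z=(w-y)/(1-y)\in(0,x]$. Since $\log(z/x)\le(z-x)/x\le z-x$, the offer succeeds with probability
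$$c\big(\lambda+x+\log(z/x)\big)^+\le c(\lambda+z)=1-c(1-z).$$
Success is independent of $\Phi$, so (9) with $p=w$ gives
$$\mathbb E\Pi\ge c\,\mathbb E\big[w+(1-z)(\Phi-y)\big]-\ell_B(y).$$
The bracket is at least $w\ge U$. It is also at least $\Phi$, because $z(\Phi-y)\le z(1-y)=w-y$. This gives (8). □

It remains to bound $\mathbb E\ell_B(y)$. This is where the $k$ strong rivals pay for the offer.

**Lemma 7.** *For $B\in[0,1]$ and independent variables $Z_1,\dots,Z_k$ with values in $[0,1]$,*
$$\mathbb E\,\ell_B\big(\max_jZ_j\big)\le D_k(c)+\sum_j(B-\mathbb EZ_j)^+.$$

*Proof.* Scale down any variable whose mean exceeds $B$. Replace any variable whose mean is below $B$ by a convex combination of itself and one. Since $\ell_B$ is nonincreasing and 1-Lipschitz, this reduces the claim to the case in which all means equal $B$.

Let $\Psi_j$ be the distribution function of $Z_j$. By the inequality of arithmetic and geometric means,
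$$\mathbb E\ell_B\big(\max_jZ_j\big)=\ell_B(1)+\int_0^1|\ell_B'|\prod_j\Psi_j\ \le\ \max_j\Big\{\ell_B(1)+\int_0^1|\ell'_B|\,\Psi_j^k\Big\}.$$
The expression in braces is convex in $\Psi_j$. Every distribution on $[0,1]$ with mean $B$ is a mixture of distributions with mean $B$ and at most two support points. It therefore suffices to treat identically distributed variables of this kind.

A point mass gives $\ell_B(B)\le0$. Otherwise let the points be $a<B<a'$, let $g$ be the probability of $a$, and put $x=(B-a)/(1-a)$. Then $a'-a=(B-a)/(1-g)$, and $a'\le1$ implies $g\le1-x$. The expectation equals
$$c\theta(x)(B-a)g^k-(1-c)\big[a+(a'-a)(1-g^k)\big],$$
which is at most
$$(B-a)\,g^k\Big[c\theta(x)-(1-c)\sum_{j=1}^kg^{-j}\Big].$$
If the last bracket is not positive, we are done. If it is positive, the expression increases when we replace $B-a$ by $x$ and $g$ by $1-x$. It then becomes the maximand in (3). □

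To finish, condition on $\mathcal H$, the simulated draws and the set $A=\{j\in K:V_j\ge B\}$. If $B=0$, then $\ell_B(y)\le0$. If $T\ge B>0$, then $|A|\ge k$. The scores of the members of $A$ are conditionally independent, and by Lemma 2(a) their means are at least $B-2\eta/G_j(B)$. Apply Lemma 7 to the first $k$ of them, whose highest score is at most $y$.

Given $\mathcal H$ and the simulated draws, each $j\in K$ belongs to $A$ with probability $G_j(B)$. Averaging and using Lemma 5, we obtain
$$\mathbb E\ell_B(y)\le D_k(c)+2n\eta+\delta .$$
Lemmas 3, 4 and 6 now give $\mathrm{Rev}\ge c\,\mathrm{OPT}-D_k(c)-16\delta-O(n\eta)$. Since $n\eta\le\delta^2$, the theorem follows. □

### A.2. Proof of Theorem 2.

Fix $x\in(0,1)$, and write $\theta=\theta(x)$ and $r=\theta x$. Let $0<\tau<(1-x)/2$. We will let $\tau\to0$ with everything else, including $J$, held fixed. We describe a distribution by the value $v(q)$ that is exceeded with probability $q$. Its marginal revenue is the derivative of the revenue curve $qv(q)$.

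*Incumbents.* Every auction includes the same $k$ incumbents, each with
$$v(q)=\min\Big\{1-\tau q,\ \frac xq,\ \frac{x(1-q)}{\tau q}\Big\}.$$
This distribution has a positive density on $(0,1)$. It is regular because $qv(q)$ is a minimum of concave functions. An incumbent's value exceeds $x$ with probability at least $1-\tau$. Her marginal revenue is at least $1-2\tau$ with a probability in $[x,x+\tau]$, and is nonpositive otherwise.

Add one independent bidder with survival function $G$, and write $\mathrm{Mon}(G)=\max_ppG(p)$. By (4), the optimal revenue from these $k+1$ bidders is
$$1-(1-x)^k+(1-x)^k\,\mathrm{Mon}(G)+o(1),\tag{10}$$
uniformly in $G$.

*Guests.* Define a variable $Z$ by $\Pr(Z\ge p)=\min\{1,r/p\}$ for $0<p\le x$ and $\Pr(Z>x)=\Pr(Z=1)=\beta$. Here $\beta=0$ in the regular case and $\beta=r$ in the general case. In both cases the monopoly revenue from $Z$ is $r$, and by (1),
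$$\mathbb EZ=r\big(1+\log(1/\theta)\big)+\beta(1-x)=r(2+\lambda).$$
Consequently
$$c\,\mathbb EZ-r=cr.\tag{11}$$

Choose $z_1,\dots,z_N\in[r,x]$ whose empirical distribution function is uniformly within $1/N$ of that of $Z$ given $Z\le x$. Let $\xi$ have $v(q)=\min\{1-\tau q,(1-q)/\tau\}$. This variable is regular, has a positive density on $(0,1)$, and satisfies $\Pr(\xi\ge1-\tau)\ge1-\tau$.

Set aside $N^2$ identities for guests. Each injection $\sigma$ from $\{1,\dots,N\}$ into these identities defines a market, in which every auction has one guest:

- With probability $\beta$, her identity is uniform and her value is $\xi$.
- Otherwise, for a uniform index $l$, her identity is $\sigma(l)$ and her value is $z_l\xi$.

Let $F_i$ be the distribution of the guest's value given that her identity is $i$. Bidders who never participate receive the distribution of $\xi$. These markets have the properties stated in the theorem, and they are regular when $\beta=0$.

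*The optimal revenue.* Consider the price $(1-\tau)z_l$ for bidder $\sigma(l)$ and the price $1-\tau$ for every guest outside the range of $\sigma$. Averaging over the guest's identity, these prices show that her expected monopoly revenue is at least
$$(1-\tau)^2\Big[\frac{1-\beta}{N}\sum_lz_l+\beta\Big(1-\frac1N\Big)\Big]\ \ge\ \mathbb EZ-\frac1N-o(1).$$
By (10), for every $\sigma$,
$$\mathrm{OPT}\ge1-(1-x)^k+(1-x)^k\,\mathbb EZ-1/N-o(1).\tag{12}$$

*The revenue of a procedure.* Draw $\sigma$ uniformly. With probability at least $1-Jk\tau$, all incumbent values in the data exceed $x$. This event does not depend on $\sigma$. On it, a guest of the second kind is never named, and neither her bid nor anything about a guest of the first kind depends on $\sigma$. Given this event, the data and the chosen mechanism are therefore independent of $\sigma$.

After averaging over $\sigma$, the new guest's identity is uniform and independent of her value. Her value is $\xi$ times a variable whose distribution function is within $1/N$ of that of $Z$, so its monopoly revenue is at most $r+1/N$. For each guest identity the mechanism is truthful, and so it earns at most (10) for this distribution. Off the event it earns at most one. Hence
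$$\mathbb E_\sigma\mathrm{Rev}\le1-(1-x)^k+(1-x)^kr+1/N+Jk\tau+o(1).\tag{13}$$

By (11)–(13), some $\sigma$ has shortfall at least
$$c\,x\,\theta(x)(1-x)^k-(1-c)\big[1-(1-x)^k\big]-2/N-o(1).$$
Let $\tau\to0$ and take the supremum over $x\in(0,1)$. □

### A.3. Proof of Theorem 3.

We may assume $\kappa>2\eta$, since otherwise the bound is trivial for large $C'$. Work under the conventions that follow Lemma 1, and consider bidders who participate with positive probability.

By Lemma 1(b), every finite threshold is below $\delta$. If $b_i=\infty$, Lemma 1(a) gives $\kappa\Pr(V_i\ge\delta)\le\Pr(i\text{ is named})\le5\eta$. Hence $\Pr(w\ge\delta)\le5n\eta/\kappa$.

When $w<\delta$, the offer fails and $\Pi=\Phi\ge\max\{\Phi,U\}-\delta$. Lemmas 3 and 4 then give $\mathrm{Rev}\ge\mathrm{OPT}-\delta-O(n\eta/\kappa)$. □

### A.4. Proof of Observation 2.

For the first claim, take $k$ incumbents from A.2 and one guest with value $x\xi$. As $\tau\to0$, the probability that she is ever named vanishes. A procedure that does not sell to her earns at most $1-(1-x)^k+o(1)$. By (10), $\mathrm{OPT}$ tends to $1-(1-x)^k+x(1-x)^k$. The ratio of these limits tends to $k/(k+1)$ as $x\to0$.

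For the second claim, take $k+1$ incumbents and one guest with value $Z\xi$. Draw $Z$ once, from its distribution in the regular case, and hold it fixed across auctions. Each realization gives a regular market. With probability tending to one as $\tau\to0$, the records contain only incumbents' bids and reveal nothing about $Z$. Averaged over $Z$, (12) and (13) then hold with $k+1$ in place of $k$ and without the terms $1/N$. Together with (11), this gives the bound $D_{k+1}(c)$. □
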